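# On the Proximal Gradient Algorithm with Intermittent Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the proximal gradient algorithm with a fixed step can be when its $N$ iterations are split into $K$ plain runs, with inertia used only between runs. With the best predetermined parameters, the worst-case error on composite convex problems is of order $1/(NK^{p-1})$, where $p=\log_2(1+\sqrt2)$. Our bounds match up to a factor $1+o(1)$ when $K=N^{o(1)}$, up to a constant when $K\le N^{1-\epsilon}$, and always up to a power of $\log N$. In particular, alternated inertia attains the rate $N^{-p}$, which is optimal for it. If inertia is replaced by arbitrary extrapolation, the optimal order becomes $1/(NK)$.

## 1 Introduction

We deal with the minimization of a sum of two convex functions
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),$$
with $f$ smooth, by methods that only call the proximal gradient operator
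$$\mathsf T(x):=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$$
with one fixed step $\gamma$. After $N$ calls, plain iteration has error $\mathcal O(1/N)$. An inertial step after every call improves this to $\mathcal O(1/N^2)$ [4].

Iutzeler and Malick [1], following [2,3], considered inertia at every second iteration. They proved functional descent for parameters in $[0,1]$. They obtained the rate $\mathcal O(1/N^2)$ only for a variant that extrapolates from three iterates, and they closed by pointing to more general intermittent schemes.

**The Worth of an Inertial Step.** This raises a quantitative question: how much acceleration does a given number of inertial steps buy?

Call *pattern* a vector $m=(m_1,\dots,m_K)$ of positive integers with sum $N$. The algorithm with *intermittent inertia* reads
$$y_j=\mathsf T^{m_j}(x_{j-1}),\qquad x_j=y_j+\alpha_j\big(y_j-\mathsf T^{m_j-1}(x_{j-1})\big),\tag{1}$$
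with $\alpha_1,\dots,\alpha_{K-1}\ge0$ fixed in advance and output $y_K$. Alternated inertia is the pattern $(1,2,\dots,2,1)$. With *intermittent extrapolation*, $x_j$ may instead be any affine combination of the points computed so far, as in nonlinear acceleration [18].

If $g=0$, then (1) is gradient descent with some long steps. The silver schedule of Altschuler and Parrilo [5] gives gradient descent the rate $N^{-p}$, where
$$\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716,\qquad q=1/p\approx0.7864 .$$
Rules for composing such schedules were found in [6,7]. The case $f=0$ reduces to $g=0$ through the Moreau envelope [8]. When both functions are present, $\mathrm{Id}-\mathsf T$ is generally not a gradient, so these results do not apply. The composite silver method of [9] varies the step inside the proximal operator and is not of the form (1).

After [10,11], the exponent $p$ was shown to be optimal for gradient descent by Ye and Liu [12], and the order $N^{-p}$ by Jeong and Hong [13]. These rates depend on $N$ alone and do not reflect a limit on the number of long steps. A single extrapolation at the end of gradient descent is studied in [20].

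**Contributions and Outline.** We show that the optimal error is governed by the quasi-norms $\|m\|_r=(\sum_jm_j^r)^{1/r}$.

| Between runs | Given pattern | Best pattern with $K$ runs |
|---|---|---|
| nothing | $1/\Vert m\Vert_1$ | $1/N$ |
| inertia | $1/\Vert m\Vert_q$ | $1/(NK^{p-1})$ |
| extrapolation | $1/\Vert m\Vert_{1/2}$ | $1/(NK)$ |

*Table 1. Optimal orders. In general, the lower bound for inertia loses a power of $\log N$.*

For $K=N^{o(1)}$ we also find the exact asymptotic constant for inertia. This is an analogue, for rare long steps, of the minimax optimality of composed schedules conjectured in [6].

Section 2 fixes the setting and the basic tools. Section 3 treats inertia, Section 4 treats extrapolation and other extensions, and Section 5 gives two explicit schedules.

## 2 Preliminaries: Assumptions and Basic Inequalities

**Assumption 1.** The function $f$ is convex with a $(1/\gamma)$-Lipschitz gradient, $g$ is convex, proper and lower semi-continuous, and $F$ attains its minimum $F^\star$ at some $x^\star$.

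The worst-case error of a method is the supremum of
$$\gamma\,(F(y_K)-F^\star)/\|x_0-x^\star\|^2$$
over all dimensions, all such $f,g,x^\star$, and all $x_0\neq x^\star$. Let $E_{\rm in}(m)$ be its infimum over the parameters of (1). Let $E_{\rm ex}(m)$ be its infimum over all extrapolation rules, which may depend on $F$. We write $E_{\rm in}(N,K)$ and $E_{\rm ex}(N,K)$ for the minima over patterns with $K$ runs and sum $N$.

Replacing $F$ by $\gamma F$, **we take $\gamma=1$ in all proofs**. Set
$$D(u)=\operatorname{dist}(0,\partial F(u)),\qquad \mathsf R_\mu=\mathrm{Id}+\mu(\mathsf T-\mathrm{Id}),\qquad m^-=(m_1-1,\dots,m_{K-1}-1,m_K).$$

The three lemmas of this section are proved in the appendix. The first is a refined descent lemma in the spirit of [19]. The second says that $\mathsf R_\mu$ satisfies the same inequality as an explicit subgradient step on $F$. It is what makes long steps usable on composite problems.

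**Lemma 2.1 (Descent).** *For $y=\mathsf T(x)$ and all $z\in\operatorname{dom}g$, we have $D(y)\le\|x-y\|$ and*
$$2(F(y)-F(z))+D(y)^2+\|y-z\|^2\le\|x-z\|^2 .$$

**Lemma 2.2 (Long step).** *If $D(u)<\infty$, then $\|u-\mathsf T(u)\|\le D(u)$, and for all $\mu\ge1$ and $z\in\operatorname{dom}g$,*
$$2\mu(F(u)-F(z))+\|\mathsf R_\mu(u)-z\|^2\le\|u-z\|^2+\mu^2D(u)^2 .$$

We use the two composition rules of [6,7] in homogeneous form. For $A,B>0$ and $\nu\in\{1,2\}$, let $\mu_\nu(A,B)$ be the positive root of
$$\mu^\nu(A+\mu+B)=A^\nu B,\tag{2}$$
and put $J_\nu(A,B)=A+\mu_\nu(A,B)+B$. For $\nu=2$, the ratio $\theta=\mu_2/A$ satisfies $B=\theta^2J_2$, hence $(1-\theta^2)J_2=(1+\theta)A$. Therefore
$$\theta\in\,]0,1[,\qquad A=(1-\theta)J_2,\qquad B=\theta^2J_2.\tag{3}$$
Explicitly,
$$J_1=\tfrac12\big(A+B+\sqrt{A^2+6AB+B^2}\big),\qquad J_2=A+\tfrac12\big(B+\sqrt{B^2+4AB}\big).$$
Both are increasing in each argument and homogeneous of degree one. For a vector $t$ of positive reals, define
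$$H_\nu(t_1)=t_1,\qquad H_\nu(t_1,\dots,t_K)=\max_{1\le j<K}J_\nu\big(H_1(t_1,\dots,t_j),\,H_\nu(t_{j+1},\dots,t_K)\big),\tag{4}$$
and write $H=H_2$.

**Lemma 2.3 (Size of $H$).** *We have $108^{-p}\|t\|_q\le H(t)\le2\|t\|_q$.*

## 3 Proximal Gradient Algorithm with Intermittent Inertia

**Theorem 3.1 (Optimal inertia).** *There is an absolute constant $C$ such that the following hold for every pattern $m$.*

*(i) $E_{\rm in}(m)\le C/\|m\|_q$. If $m_j\ge4$ for all $j<K$, then*
$$E_{\rm in}(m)\le\frac1{4H(m^-)}.$$

*(ii) For every real vector $t$ with $t_j\ge m_j$ for all $j$,*
$$E_{\rm in}(m)\ge\frac1{4H(t)}\left(\frac{\log(2\min_jt_j)}{\log(4H(t))}\right)^{C}.$$
*This bound holds already for problems with $f=0$.*

We prove (i) in Section 3.1 and (ii) in Sections 3.2 and 3.3. We make no attempt to optimize $C$.

### 3.1 Acceleration

We say that a map $\Phi$ satisfies $P_1(A)$, respectively $P_2(A)$, if for all $x$ and all $z\in\operatorname{dom}g$ the point $u=\Phi(x)$ verifies
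$$\begin{aligned}P_1(A):&\quad 2A(F(u)-F(z))+A^2D(u)^2+\|u-z\|^2\le\|x-z\|^2,\\ P_2(A):&\quad 4A(F(u)-F(z))\le\|x-z\|^2 .\end{aligned}$$
If $A\geq1$, adding Lemma 2.2 with $\mu=A$ to $P_1(A)$ gives
$$4A(F(u)-F(z))+\|\mathsf R_A(u)-z\|^2\le\|x-z\|^2,\tag{5}$$
so $P_1(A)$ implies $P_2(A)$.

**Lemma 3.2 (Composition).** *(a) The map $\mathsf T^n$ satisfies $P_1(n)$ for every $n\ge1$.*

*(b) Let $\Phi$ satisfy $P_1(A)$ with $A\ge1$, let $\Psi$ satisfy $P_\nu(B)$, and assume $\mu=\mu_\nu(A,B)\ge1$. Then $\Psi\circ\mathsf R_\mu\circ\Phi$ satisfies $P_\nu(J_\nu(A,B))$.*

*Proof.* (a) The case $n=1$ is Lemma 2.1. Let $u=\mathsf T^n(x)$ and $y=\mathsf T(u)$. We have $D(y)\le\|u-y\|\le D(u)$, so Lemma 2.1 with $x=z=u$ gives $F(u)-F(y)\ge D(y)^2$. Hence $P_1(n)$ implies
$$2n(F(y)-F(z))+(n^2+2n)D(y)^2+\|u-z\|^2\le\|x-z\|^2 .$$
Adding Lemma 2.1 for the step from $u$ to $y$ yields $P_1(n+1)$.

(b) Write $u=\Phi(x)$, $u'=\mathsf R_\mu(u)$, $y=\Psi(u')$ and $J=A+\mu+B$.

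*Case $\nu=1$.* Put $\Delta=F(u)-F(y)$. Summing $P_1(A)$, Lemma 2.2 and $P_1(B)$ gives
$$2J(F(y)-F(z))+(A+\mu)\big[2\Delta+(A-\mu)D(u)^2\big]+B^2D(y)^2+\|y-z\|^2\le\|x-z\|^2 .$$
Since $J^2-B^2=(A+\mu)(J+B)$, it suffices to show that the bracket is at least $(J+B)D(y)^2$. Apply $P_1(B)$ and then Lemma 2.2, once with $z=u$ and once with $z=y$:
$$\begin{aligned}-2B\Delta+B^2D(y)^2+\|y-u\|^2&\le\|u'-u\|^2\le\mu^2D(u)^2,\\ B^2D(y)^2&\le\|u'-y\|^2\le\|u-y\|^2+\mu^2D(u)^2-2\mu\Delta .\end{aligned}$$
Their sum is
$$2B^2D(y)^2\le2(B-\mu)\Delta+2\mu^2D(u)^2 .$$
The relation $\mu J=AB$ gives $\mu<B$, $\;2\mu^2=(A-\mu)(B-\mu)$ and $2B^2=(J+B)(B-\mu)$. Dividing by $B-\mu$ proves the claim.

*Case $\nu=2$.* Let $\theta=\mu/A$ and $z'=(1-\theta)u+\theta z$. Then $u'-z'=\theta(\mathsf R_A(u)-z)$. Apply $P_2(B)$ at $z'$, divide by $\theta^2$, and use (3) and the convexity of $F$:
$$4J(F(y)-F(z))\le4A(F(u)-F(z))+\|\mathsf R_A(u)-z\|^2 .$$
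We conclude with (5). ∎

*Proof of Theorem 3.1(i).* For $j<K$, iteration (1) reads $x_j=\mathsf R_{1+\alpha_j}\circ\mathsf T^{m_j-1}(x_{j-1})$.

Assume first that $m_j\ge4$ for $j<K$. Follow the maximizing cuts in the recursion (4) for $H(m^-)$, and at each cut set $1+\alpha_j=\mu_\nu(A,B)$. Every cut has $A\ge3$, with $B\ge3$ if $\nu=1$ and $B\ge1$ if $\nu=2$. Thus $A+1+B\le A^\nu B$, which means $\mu_\nu\ge1$. By Lemma 3.2, the map $x_0\mapsto y_K$ satisfies $P_2(H(m^-))$. Taking $z=x^\star$ gives the second bound.

For a general pattern with $K\ge4$, merge consecutive runs in groups of four to seven by setting the parameters inside each group to zero. The resulting pattern $n$ has entries at least $4$ and satisfies $\|n\|_q^q\ge\|m\|_q^q/7$. The first bound follows from Lemma 2.3 and $n^-\ge\frac34n$. If $K\le3$, use $\mathsf T^N$, which satisfies $P_2(N)$ with $N\ge3^{1-p}\|m\|_q$. ∎

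### 3.2 Hard Problems

We follow a strategy developed for gradient descent. One selects some long steps as *checkpoints* [10], chains two-dimensional functions [11], and bends the trajectory before each checkpoint by a backward construction [12]. We bend along a logarithmic spiral, which loses a factor $1+\mathcal O(1/\log s)$ on a stretch of length $s$. A loss of the same order appears in [13]. Working with proximal steps lets us chain the pieces with no further loss, as needed for the exact constant.

For $s\ge1$, set
$$\ell(s)=100+\log s,\qquad\psi(s)=s\,e^{5000/\ell(s)} .$$
The function $\log\psi$ is strictly increasing and strictly concave, since its first two derivatives are $(1-5000/\ell^2)/s>0$ and $(10^4/\ell^3+5000/\ell^2-1)/s^2<0$. Superscripts in parentheses denote coordinates.

**Lemma 3.3 (Turning).** *Let $n\ge1$, $\beta_1,\dots,\beta_{n-1}\ge0$ and $s=n+\sum_k\beta_k$. There are a convex $\phi:\mathbb R^2\to[0,\infty[$ and numbers $W>0$, $\zeta\ge1$ such that:*

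*(a) $\phi(u,0)=0$ for $u\le0$;*

*(b) $\phi(u,w)\ge\phi(u,W)$ for all $u,w$, with equality if $w\ge W$;*

*(c) the iteration $y_k=\operatorname{prox}_\phi(x_{k-1})$, $x_k=y_k+\beta_k(y_k-x_{k-1})$ started at $x_0=(\psi(s),0)$ satisfies $y_k^{(1)}\ge0$ and $y_k^{(2)}\le W$ for $1\le k\le n$, and ends with $x_{n-1}^{(2)}=W-\zeta$, $\;y_n^{(2)}=W$.*

*Proof.* For $\delta\in\,]0,1/5]$, define
$$v(\omega)=e^{\delta\omega}(\sin\omega,\cos\omega),\qquad\mathcal S=\{0\}\cup v([\delta,\pi/2]),\qquad\sigma(z)=\max_{v\in\mathcal S}\langle v,z\rangle .$$

*A trajectory for $\sigma$.* Set $y_n=0$ and $x_{n-1}=v_n=v(\delta)$. For $k=n-1,\dots,1$, let $v_k$ maximize $\langle v,x_k\rangle+\frac{\beta_k}2\|v\|^2$ over $\mathcal S$, and put
$$y_k=x_k+\beta_kv_k,\qquad x_{k-1}=y_k+v_k .$$
The maximized function is convex with gradient $y_k$ at $v_k$. Hence $\langle y_k,v-v_k\rangle\le0$ on $\mathcal S$, so $v_k\in\partial\sigma(y_k)$. This also holds for $k=n$. Thus $y_k=\operatorname{prox}_\sigma(x_{k-1})$ for all $k$, and these points follow the iteration in (c) with $\sigma$ in place of $\phi$.

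Both coordinates are nondecreasing as we go backward. In particular $v_k\ne0$. Writing $x_0=(U,W)$, we have $U\le e^{\pi\delta/2}s$.

*A bound on $W$.* Suppose $v_k$ is the horizontal vector $v(\pi/2)$. Then $v_{k-1}$ maximizes
$$\langle v,y_k\rangle+\langle v,v_k\rangle+\tfrac{\beta_{k-1}}2\|v\|^2 .$$
Each term is maximal at $v_k$, the second one only there, so $v_{k-1}=v_k$. The second coordinate therefore stops growing at the first horizontal vector met in the backward construction.

Consider now $k<n$ with $v:=v_k=v(\omega)$ and $\omega<\pi/2$. The right derivative of $\langle v(\cdot),y_k\rangle$ at $\omega$ is nonpositive, that is,
$$v^{(1)}y_k^{(2)}-v^{(2)}y_k^{(1)}\ge\delta\langle v,y_k\rangle .$$
Moreover $\langle v,y_k\rangle\ge\langle v_n,y_k\rangle\ge\|v_n\|^2\ge1$ and $\|v\|^2\le e^{\pi\delta}\le2$. Parametrize the segment from $x_k$ to $x_{k-1}$ as $y_k+\tau v=r(\sin\varphi,\cos\varphi)$, with $-\beta_k\le\tau\le1$. Then
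$$r^2\frac{d\log r}{d\tau}=\langle v,y_k+\tau v\rangle\le3\langle v,y_k\rangle\le\frac3\delta\big(v^{(1)}y_k^{(2)}-v^{(2)}y_k^{(1)}\big)=\frac3\delta\,r^2\frac{d\varphi}{d\tau}.$$
The path starts at $x_{n-1}$ with $\log r=\delta^2$ and $\varphi=\delta$, and it keeps $\varphi\le\pi/2$. So $\log r\le5/\delta$ on its non-horizontal part, and $W\le e^{5/\delta}$.

*Choice of $\delta$.* We have shown that $U+W/\delta\le e^{2\delta}s+e^{6/\delta}$. If $\log s\le60$, take $\delta=1/5$, which makes this at most $e^{31}s$. Otherwise take $\delta=12/\log s$, which makes it at most $e^{25/\log s}s$. In both cases it is at most $\psi(s)$, so $\xi:=\psi(s)-U\ge W/\delta$.

Define $\phi(u,w)=\sigma(u-\xi,W-w)$. Property (a) holds because $v^{(1)}\ge\delta v^{(2)}\geq 0$ on $\mathcal S$. Property (b) holds because $\sigma(z)\ge e^{\pi\delta/2}\max(z^{(1)},0)$, with equality when $z^{(2)}\le0$. The isometry $z\mapsto(z^{(1)}+\xi,W-z^{(2)})$ carries our trajectory to the one in (c), with $\zeta=e^{\delta^2}\cos\delta\ge1$. ∎

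Now fix $m$ and $\alpha$. A set $I\subset\{1,\dots,K-1\}$ of $r$ checkpoints cuts the runs into $r+1$ consecutive groups, called *gaps*. Let $b_1,\dots,b_r$ be the parameters $\alpha_j$, $j\in I$, in order. The *mass* $s_i$ of gap $i$ is its number of calls to $\mathsf T$ plus the sum of the parameters strictly inside it. Define
$$V_\nu(I)=\psi(s_{r+1})\prod_{i=1}^r\Big(\frac{\psi(s_i)}{b_i}\Big)^\nu\in\,]0,\infty].$$

**Proposition 3.4 (Chaining).** *For every $I$, the worst-case error of (1) on problems with $f=0$ is at least $1/(4V_2(I))$.*

*Proof.* We may assume that all $b_i>0$. For $i\le r$, apply Lemma 3.3 to gap $i$, with $\beta_k=0$ inside the runs, to get $\phi_i,W_i,\zeta_i$. Starting from $d_1=1$ and $\tau_1=0$, set
$$\lambda_i=d_i/\psi(s_i),\qquad\tau_{i+1}=\lambda_iW_i,\qquad d_{i+1}=\lambda_i\zeta_ib_i,\qquad\eta=d_{r+1}/(2s_{r+1}).$$
On $\mathbb R^{r+1}$, let $g=g_1+\dots+g_{r+1}$, where
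$$g_i(x)=\lambda_i^2\,\phi_i\Big(\frac{x^{(i)}-\tau_i}{\lambda_i},\frac{x^{(i+1)}}{\lambda_i}\Big)\quad(i\le r),\qquad g_{r+1}(x)=\eta\max(x^{(r+1)}-\tau_{r+1},0).$$
By (a), the origin is a minimizer with value $0$. Start from $(1,0,\dots,0)$.

We claim that when gap $i$ begins, coordinate $i$ equals $\tau_i+d_i$ and all later coordinates vanish. This is true for $i=1$. Assume it for some $i\le r$. Form $\tilde g$ from $g$ by deleting $g_{i+1},\dots,g_{r+1}$ and, if $i>1$, freezing $x^{(i)}$ at $\tau_i$ inside $g_{i-1}$. Then $\tilde g\le g$ by (b). Consequently, $\operatorname{prox}_g(x)=\operatorname{prox}_{\tilde g}(x)$ whenever $g=\tilde g$ at the latter point.

The function $\tilde g$ is the sum of $g_i$ and a function of the coordinates before $i$. So under $\operatorname{prox}_{\tilde g}$, the coordinates $(i,i+1)$ follow the trajectory (c), scaled and shifted, and the later ones stay at zero. Each proximal point then has $y^{(i)}\ge\tau_i$ and $y^{(i+1)}\le\tau_{i+1}$, so $g=\tilde g$ there by (a) and (b). This is therefore the true trajectory. The checkpoint step sends coordinate $i+1$ to $\lambda_i(W_i+b_i\zeta_i)=\tau_{i+1}+d_{i+1}$, which proves the claim.

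In the last gap, the same comparison shows that coordinate $r+1$ decreases by $\eta s_{r+1}=d_{r+1}/2$ in total. Hence
$$g(y_K)\ge \frac{d_{r+1}^2}{4s_{r+1}}\ge\frac1{4V_2(I)}.\qquad∎$$

### 3.3 Complexity Analysis

Let $M_\nu(m)=\sup_{\alpha\ge0}\min_IV_\nu(I)$. Proposition 3.4 gives $E_{\rm in}(m)\ge1/(4M_2(m))$. As in [11,12], we bound $M_\nu$ by splitting an extremal schedule.

**Lemma 3.5 (Splitting).** *If $K\ge2$, there are $j<K$, $A,B\ge1$ and $b>0$ such that*
$$M_\nu(m)=\psi(A+b+B)=\psi(B)\big(\psi(A)/b\big)^\nu,$$
*with $\psi(A)\le M_1(m_1,\dots,m_j)$ and $\psi(B)\le M_\nu(m_{j+1},\dots,m_K)$.*

*Proof.* The function $\alpha\mapsto\min_IV_\nu(I)$ is positive and continuous. It tends to $0$ at infinity, as the choice $I=\{j:\alpha_j\ge1\}$ shows. Fix a maximizer $\alpha$, and call $I$ *tight* if $V_\nu(I)=M_\nu(m)$. By continuity, there are no arbitrarily small changes of $\alpha$ that strictly increase $V_\nu$ on all tight sets.

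Insert a checkpoint with parameter $b>0$ into a gap, creating gaps of masses $A$ and $B$, and put
$$\Gamma=\frac{\psi(A)\psi(B)}{b\,\psi(A+b+B)}.$$
If the gap was not the last one, $V_\nu$ is multiplied by $\Gamma^\nu$. If it was, the factor is $\Gamma\,(\psi(A)/b)^{\nu-1}\ge\Gamma^\nu$. Both factors are strictly increasing in $A$ and in $B$, by strict concavity of $\log\psi$. So the factor for inserting a given checkpoint does not increase when the set grows, and it strictly decreases when $\emptyset$ is replaced by a nonempty set. Inserting the elements of $I\setminus I'$ one at a time gives, for sets of finite value,
$$V_\nu(I\cup I')\,V_\nu(I\cap I')\le V_\nu(I)\,V_\nu(I'),$$
strictly if $I$ and $I'$ are nonempty and disjoint. Thus intersections of tight sets are tight, and two nonempty tight sets always meet. We now use three perturbations.

- If some $j$ belonged to all tight sets, decreasing $\alpha_j$ would increase all their values. So their intersection is $\emptyset$, which is tight.
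- If $\emptyset$ were the only tight set, we could increase $\alpha_1$. So nonempty tight sets exist, and their intersection $I_0$ is nonempty and tight.
- Suppose $I_0$ contains $i\ne j$, with $\alpha_i\le\alpha_j$. Replace these parameters by $\alpha_i-\varepsilon$ and $\alpha_j+\varepsilon+\varepsilon^3$. For small $\varepsilon>0$, their sum increases and their product decreases. All tight values then increase, which is impossible.

Hence $\emptyset$ and some singleton $\{j\}$ are tight. This gives the two equalities, with $b=\alpha_j$ and $A,B$ the masses on either side of $j$.

If $I'$ lies to the left of $j$ and $I''$ to its right, then
$$V_\nu(I'\cup\{j\}\cup I'')=(V_1(I')/b)^\nu\, V_\nu(I''),$$
where the values on the right are computed in the two subpatterns. As $\{j\}$ is tight, the empty set minimizes both factors. This gives the two inequalities. ∎

*Proof of Theorem 3.1(ii).* Fix $t_0=\min_jt_j$ and let $\Lambda(x)=(\ell(x)/\ell(t_0))^{30000}$ for $x\ge t_0$. Since $\log(1+(\log2)/\ell)\ge1/(2\ell)$ for $\ell\geq100$,
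$$\Lambda(2x)\ge e^{15000/\ell(x)}\Lambda(x).\tag{6}$$
Keeping $\Lambda$ fixed, we prove by induction over subpatterns that
$$M_\nu(m)\le\psi(\Lambda(h)h),\qquad\text{where }h=H_\nu(t).$$
For one run this is clear. Otherwise take $j,A,B,b$ from Lemma 3.5, and set $S=A+b+B$, $\;a=H_1(t_1,\dots,t_j)$ and $a'=H_\nu(t_{j+1},\dots,t_K)$. By induction, $A\le\Lambda(a)a$ and $B\le\Lambda(a')a'$.

Put $x=\min(a,a')$, $\bar A=\Lambda(h)a$ and $\bar B=\Lambda(h)a'$. As $h\ge a+a'\ge2x$, inequality (6) gives
$$b^\nu S\le\psi(A)^\nu\psi(B)\le e^{15000/\ell(x)}\,(\Lambda(a)a)^\nu\,\Lambda(a')a'\le\bar A^\nu\bar B .$$
We also have $S\le\bar A+b+\bar B$. If $S>J_\nu(\bar A,\bar B)$, then $b>\mu_\nu(\bar A,\bar B)$, and (2) gives $b^\nu S>\bar A^\nu\bar B$, a contradiction. So $S\le\Lambda(h)J_\nu(a,a')\le\Lambda(h)h$, which completes the induction.

For $h=H(t)$, using (6) once more,
$$M_2(m)\le\Lambda(2h)h\le\Big(\frac{\log(4h)}{\log(2t_0)}\Big)^{30000}h.\qquad∎$$

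To optimize the pattern, define $c_K=\sup\{H(t):t_j>0,\ t_1+\dots+t_K=1\}$. Lemma 2.3 and the inequality $\|t\|_q\le K^{p-1}\|t\|_1$ show that $c_K=\Theta(K^{p-1})$.

**Corollary 3.6 (Rates for $K$ runs).** *There are absolute constants $c,C>0$ such that, for $1\le K\le N$,*
$$\frac{c}{NK^{p-1}}\Big(\frac{\log(2N/K)}{\log(2N)}\Big)^C\le E_{\rm in}(N,K)\le\frac{C}{NK^{p-1}}.$$
*Moreover:*

*(a) if $N\to\infty$ and $\log K=o(\log N)$, then $E_{\rm in}(N,K)=\dfrac{1+o(1)}{4c_KN}$;*

*(b) for fixed $\epsilon\in\,]0,1[$, if $K\le N^{1-\epsilon}$ or $K\ge\epsilon N$, then $E_{\rm in}(N,K)=\Theta\big(1/(NK^{p-1})\big)$;*

*(c) for alternated inertia, $E_{\rm in}((1,2,\dots,2,1))=\Theta(N^{-p})$.*

*Proof.* For the upper bound, use a pattern with all $m_j\ge N/(2K)$. For the lower bound, apply Theorem 3.1(ii) with $t_j=m_j+N/K$, for which $H(t)\le4NK^{p-1}\le4N^2$.

(a) Take instead $t_j=m_j+N/(K\log N)$. Then $H(t)\le c_KN(1+1/\log N)$, and the ratio of logarithms tends to $1$ uniformly in $m$. Conversely, for large $N$ and any positive $t$ with sum $1$, some pattern has $m_j\ge(N-5K)t_j+4$ for all $j$. For this pattern, $H(m^-)\ge(N-5K)H(t)$.

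(b), (c) The case $K\le N^{1-\epsilon}$ follows from the displayed bounds. In the remaining cases, Theorem 3.1(i) gives $\mathcal O(N^{-p})$. For the matching lower bound take $g=0$ and use [13, Th. 1.1]. It states that, for every predetermined schedule of $N$ real stepsizes, the supremum of $(f(x_N)-f(x^\star))/\|x_0-x^\star\|^2$ for gradient descent on $1$-smooth convex functions is at least an absolute positive constant times $N^{-p}$. ∎

## 4 Extensions

### 4.1 Proximal Gradient Algorithm with Intermittent Extrapolation

On quadratics, a single extrapolation can reproduce Chebyshev acceleration [18]. We show that on general problems the speed-up is only proportional to the number of runs.

Let $A_0=0$, $A_1=m_1$, $A_j=J_2(A_{j-1},m_j)$ and $G(m)=A_K$. This is the recursion of accelerated proximal point methods [14,15], and our upper bounds use their argument with a run in place of a proximal step. The lower bound extends to arbitrary runs the exact bounds known for single oracle calls [16,17].

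**Theorem 4.1 (Optimal extrapolation).** *For every pattern,*
$$\frac1{4G(m)}\le E_{\rm ex}(m)\le\frac1{2G(m)}\qquad\text{and}\qquad\tfrac14\|m\|_{1/2}\le G(m)\le\|m\|_{1/2}.$$
*If $m_j\ge2$ for all $j<K$, then also $E_{\rm ex}(m)\le1/(4G(m^-))$. For $1\le K\le N$,*
$$\frac1{4NK}\le E_{\rm ex}(N,K)\le\frac4{NK}.$$

*Proof.* By (3), there are $\theta_j\in\,]0,1]$, with $\theta_1=1$, such that $A_{j-1}=(1-\theta_j)A_j$ and $m_j=\theta_j^2A_j$. Thus
$$\sqrt{A_j}-\sqrt{A_{j-1}}=\big(1-\sqrt{1-\theta_j}\big)\sqrt{A_j}\in\big[\tfrac12\sqrt{m_j},\sqrt{m_j}\big],$$
which gives the estimate of $G$.

*Lower bound.* Set $\epsilon_0=1$, $\epsilon_j=(1-\theta_j/2)\epsilon_{j-1}$ and $a_j=\sqrt{(\epsilon_{j-1}-\epsilon_j)/m_j}$. On $\mathbb R^K$, take $f=0$, $x_0=0$ and
$$g=\max(0,g_K),\qquad\text{where }g_j(x)=\max_{i\le j}\big(\epsilon_{i-1}-a_ix^{(i)}\big).$$
Suppose run $j$ starts with coordinates $j,\dots,K$ equal to zero. A step of $\operatorname{prox}_{g_j}$ raises coordinate $j$ by at most $a_j$ and leaves the later ones at zero. During $m_j$ such steps, therefore,
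$$g_j\ge\epsilon_{j-1}-m_ja_j^2=\epsilon_j,$$
while the other pieces of $g$ are at most $\epsilon_j$. So $g=g_j$ at these points. As $g_j\le g$ everywhere, they are the true iterates.

An affine combination keeps coordinates $j+1,\dots,K$ at zero, so the argument applies to every run, and $g(y_K)\ge\epsilon_K$. The point $x^\star=(\epsilon_{j-1}/a_j)_j$ is a minimizer with value $0$, and
$$\|x^\star\|^2=\sum_j2\theta_jA_j\epsilon_{j-1}=\sum_j4(A_j\epsilon_j-A_{j-1}\epsilon_{j-1})=4A_K\epsilon_K .$$

*Upper bounds.* Let $n=m$ or $n=m^-$, and compute $A_j,\theta_j$ from $n$. Starting with $u_0=z_0=x_0$, iterate
$$x_{j-1}=(1-\theta_j)u_{j-1}+\theta_jz_{j-1},\qquad u_j=\mathsf T^{n_j}(x_{j-1}),\qquad z_j=z_{j-1}+(\hat u_j-x_{j-1})/\theta_j .$$
For $n=m$, take $\hat u_j=u_j$ and $c=2$. For $n=m^-$, take $\hat u_j=\mathsf R_{n_j}(u_j)$ and $c=4$. This uses the remaining call of each run $j<K$, and $\hat u_K$ appears only in the analysis. By $P_1(n_j)$ or (5),
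$$c\,n_j(F(u_j)-F(z))+\|\hat u_j-z\|^2\le\|x_{j-1}-z\|^2 .$$
Choose $z=(1-\theta_j)u_{j-1}+\theta_jx^\star$, divide by $\theta_j^2$ and use convexity:
$$cA_j(F(u_j)-F^\star)+\|z_j-x^\star\|^2\le cA_{j-1}(F(u_{j-1})-F^\star)+\|z_{j-1}-x^\star\|^2 .$$
The first term on the right is absent for $j=1$. Since $y_K=u_K$, both upper bounds follow.

Finally, $\|m\|_{1/2}\le NK$ for every pattern, and $\|m\|_{1/2}\ge NK/2$ when all $m_j\ge N/(2K)$. ∎

### 4.2 Case of Smooth Problems

The lower bounds do not rely on nonsmoothness. Given a hard function $g$, let $\hat f$ be its Moreau envelope. It is $1$-smooth and has the same minimizers and minimum. The gradient step on $\hat f$ is $\operatorname{prox}_g$, and $\hat f(y)\ge g(\operatorname{prox}_g(y))$. So the lower bounds of Theorems 3.1 and 4.1 hold for gradient descent on smooth functions, with $m_K$ replaced by $m_K+1$. The orders in Table 1 and the constant in Corollary 3.6(a) are unchanged.

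## 5 Illustrations

**One inertial step.** Let $N=3n+1$, $m=(2n+1,n)$ and $\alpha_1=n-1$. Since $\mu_2(2n,n)=n$, Lemma 3.2 gives
$$F(y_2)-F^\star\le\frac{3\|x_0-x^\star\|^2}{16\gamma(N-1)}.$$
The plain algorithm has worst-case error $1/(4N)$, so the asymptotic gain is a factor $4/3$. By (3),
$$\frac{J_2(A,B)}{A+B}=\frac1{1-\theta+\theta^2}\le\frac43 .$$
Hence $c_2=4/3$, and by Theorem 4.1 no single extrapolation gains more.

**Alternated inertia at the optimal rate.** Let $N=2^{k+2}$ with $k\ge1$. For $1\le j<2^k$, apply inertia after call number $4j+1$, with parameter
$$\alpha_j=3\rho^{\,i-1}-1,\qquad\text{where $2^i$ is the largest power of two dividing $j$.}$$
This is the algorithm of [1] with its other parameters set to zero.

The first call does not increase the distance to $x^\star$. The rest of the algorithm consists of $2^k$ copies of $\mathsf T^3$, composed along a balanced tree with $\mu_1(A,A)=A/\rho$ and $J_1(A,A)=\rho A$. It therefore satisfies $P_1(3\rho^k)$, and the output $y$ verifies
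$$F(y)-F^\star\le\frac{\|x_0-x^\star\|^2}{12\gamma\rho^k}\le\frac{\|x_0-x^\star\|^2}{2\gamma N^{p}} .$$
The large parameters lie outside the range in which [1] guarantees descent every two iterations. By $P_1$, however, the schedule as a whole increases neither $F$ nor the distance to any minimizer.

## 6 Conclusion

Splitting the proximal gradient algorithm into $K$ runs speeds it up by a factor of order $K^{p-1}\approx K^{0.27}$ when the runs are linked by inertia, and of order $K$ when they are linked by extrapolation. This quantifies the difference between the two alternated methods of [1].

Two points are not settled here. For general patterns, and for $K=N^{1-o(1)}$ with $K=o(N)$, our bounds for inertia may differ by a power of $\log N$. Also, Theorem 3.1(ii) covers only nonnegative parameters chosen in advance.

## Appendix: Proofs of the Lemmas of Section 2

*Proof of Lemma 2.1.* Let $\delta=x-y$ and $v=\delta+\nabla f(y)-\nabla f(x)$. Since $\delta-\nabla f(x)\in\partial g(y)$, we have $v\in\partial F(y)$. The map $\mathrm{Id}-\nabla f$ is nonexpansive, so $D(y)\le\|v\|\le\|\delta\|$. Convexity and $1$-smoothness [21, Th. 2.1.5] give
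$$\begin{aligned}g(z)&\ge g(y)+\langle\delta-\nabla f(x),z-y\rangle,\\ f(z)&\ge f(x)+\langle\nabla f(x),z-x\rangle,\\ f(x)&\ge f(y)+\langle\nabla f(y),\delta\rangle+\tfrac12\|v-\delta\|^2 .\end{aligned}$$
Their sum reads
$$2(F(y)-F(z))+\|v\|^2\le2\langle\delta,y-z\rangle+\|\delta\|^2=\|x-z\|^2-\|y-z\|^2.\qquad∎$$

*Proof of Lemma 2.2.* Let $\delta=u-\mathsf T(u)$, and let $w\in\partial F(u)$ have norm $D(u)$. Then
$$\begin{aligned}g(z)&\ge g(u-\delta)+\langle\delta-\nabla f(u),z-u+\delta\rangle,\\ g(u-\delta)&\ge g(u)-\langle w-\nabla f(u),\delta\rangle,\\ f(z)&\ge f(u)+\langle\nabla f(u),z-u\rangle .\end{aligned}$$
Summing and using $2\langle w-\delta,\delta\rangle\le\|w\|^2-\|\delta\|^2$, we get
$$2(F(u)-F(z))\le2\langle\delta,u-z\rangle+\|w\|^2-\|\delta\|^2 .$$
The choice $z=u$ shows that $\|\delta\|\le\|w\|$. For $\mu\ge1$ it follows that
$$2\mu(F(u)-F(z))+\|u-\mu\delta-z\|^2-\|u-z\|^2\le\mu(\|w\|^2-\|\delta\|^2)+\mu^2\|\delta\|^2\le\mu^2\|w\|^2.\qquad∎$$

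*Proof of Lemma 2.3.* *Upper bound.* We first check that $J_1^q\le A^q+B^q$, the inequality behind the exponent in [6,7]. By (2), the ratios $x=A/J_1$ and $y=B/J_1$ satisfy $y=(1-x)/(1+x)$. Let $h(x)=x^q+y^q-1$. The zeros of $h'$ in $]0,1[$ are those of
$$\chi(x)=(q-1)\log(x/y)+2\log(1+x)-\log2 .$$
There are at most three, because $x(1-x^2)\chi'(x)$ is a polynomial of degree two. Now $h$ vanishes at $0$, $1/\rho$ and $1$, and $h'(1/\rho)=0$. By Rolle's theorem, $h$ has no other zero. Since $q<1$, it is positive near both endpoints, so $h\ge0$.

By induction, $H_1(t)\le\|t\|_q$. By (3) we have $J_2\le2A+B$, and a second induction gives $H_2(t)\le2\|t\|_q$.

*Lower bound.* Since $\mu_1<A$, equation (2) gives $\mu_2\ge\mu_1$, so $H_2\ge H_1$. Let $W=\sum_jt_j^q$ and $w=\max_jt_j^q$. We prove by induction that
$$108\,H_1(t)^q\ge W+8w^2/W .$$
If $w\ge W/12$, this follows from $H_1(t)^q\ge w$.

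Otherwise, cut $t$ into two nonempty parts whose weights satisfy $|W'-W''|\le w$, where $W'$ is the weight of a part containing a largest entry. Then $W'\le2W/3$. By induction, the values of $108H_1^q$ on the two parts are at least
$$u=W'+12w^2/W\qquad\text{and}\qquad v=W'' .$$
We have $|u-v|\le2w$. Since $J_1(A,B)\ge\rho\sqrt{AB}$ and $\rho^q=2$,
$$108\,H_1(t)^q\ge2\sqrt{uv}\ge u+v-\frac{(u-v)^2}{u+v}\ge W+\frac{8w^2}W.\qquad∎$$
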